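\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Short Proof of Polylog-Competitive\\ Deterministic Local Routing in Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Haeupler, Patel, Roeyskoe, Stein and Zuzic (STOC 2024) proved the following theorem about packet routing.
\begin{quote}
\emph{Every undirected network with polynomially many edges has deterministic, local, stateless forwarding rules that deliver any batch of packets within a polylogarithmic factor of the optimal time.}
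\end{quote}
The rules may depend on the topology and on the clock, and packets carry distinct, polynomially bounded identifiers. The known proof passes through hop-constrained tree embeddings, hop-constrained oblivious routing, sparse semi-oblivious routing, and scheduling with adversarial noise.

\medskip\noindent
We give a short, self-contained proof in the same model, with competitive ratio $O(\log^5 n)$. Paths are routed through random landmarks whose probabilities decay exponentially with distance. Packets are then scheduled by one union bound over small hitting sets. Apart from elementary inequalities, the only tool is the minimax theorem.
\end{abstract}

\section{Introduction}

Moving packets between the nodes of a network is the basic operation on which distributed systems are built. Its standard abstraction is the following.
\begin{quote}
\emph{Packets are placed at the nodes of an undirected graph, each addressed to some other node. An edge carries one packet per direction per time step. The cost is the time at which the last packet arrives.}
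\end{quote}
A \textbf{routing table} tells each node what to send, given only the time and the packets that the node holds. It must therefore solve both \textbf{path selection} and \textbf{packet scheduling} without seeing the rest of the traffic. Haeupler, Patel, Roeyskoe, Stein and Zuzic~\cite{HPRSZ} showed that a fixed deterministic table can do so almost optimally. We give a new proof of their main theorem \cite[Theorem~1.1]{HPRSZ}, with an explicit bound in place of their unspecified polylogarithm.

\begin{theorem}\label{thm:main}
Fix an integer $c\ge1$. Every undirected $n$-node graph $G$ with at most $n^c$ edges has a deterministic, local and stateless routing table $A_G$ with the following property. Every set $X$ of packets with distinct identifiers in $\{1,\dots,n^c\}$ is delivered by $A_G$ within $O(\log^5 n)\cdot\OPT(X)$ steps, where $\OPT(X)$ is the offline-optimal completion time.
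\end{theorem}

The model, including the identifiers, is that of \cite[Section~6.1]{HPRSZ} and is recalled in Section~\ref{sec:prelim}. Many packets may share a source and a destination.

The original proof is the last link in a chain of four papers. Partial tree embeddings~\cite{HHZ} give hop-constrained oblivious routing~\cite{GHZ}. Sampling from that routing gives a few candidate paths per pair, among which a good choice exists for every demand~\cite{ZHR}. Finally, \cite{HPRSZ} builds a scheduler that treats the wrong candidates as noise. Our proof uses no result from this chain. It consists of two independent arguments, given in full in Sections~\ref{sec:sched} and~\ref{sec:routing}.

\paragraph{Computational aspects.} Theorem~\ref{thm:main} asserts existence. As in \cite{HPRSZ}, the table also has an efficient Monte Carlo construction (Appendix~\ref{app}).

\paragraph{Consequences for oblivious path selection.} One half of the proof is a direct construction of hop-constrained oblivious routing.

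\begin{theorem}\label{thm:paths}
For $G$ as in Theorem~\ref{thm:main} there is an integer $\alpha=O(\log^2 n)$ such that the following holds for every integer $h\ge1$. Each pair $s\ne t$ at distance at most $h$ can be assigned a random $s$--$t$ path $R_{st}$, always with at most $\alpha h$ edges, so that
\[
\sum_{(s,t)\in D}\Pr[e\in R_{st}]\le \alpha C\qquad\text{for every edge }e
\]
whenever $D$ is a multiset of pairs that can be joined by paths of at most $h$ edges each, with no edge on more than $C$ of these paths.
\end{theorem}

The best earlier bounds that we know are $\tilde O(\log^5 n)$ for the loss in length and $\tilde O(\log^2 n)$ for the loss in congestion~\cite{FZ}. They are stated for capacitated graphs and fractional demands, which we do not need.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Graphs.} The graph $G=(V,E)$ has $m\le n^c$ edges, possibly parallel. We discard loops and treat each component with at least two nodes separately. So we assume that $G$ is connected, and we use $n$ only as an upper bound on $|V|$. A \emph{path} repeats no node, while a \emph{walk} may. Logarithms are binary, and hidden constants depend only on $c$.

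\paragraph{Routing tables.} A packet is a triple $x=(s_x,t_x,\mathrm{id}_x)$ with source $s_x$, destination $t_x\ne s_x$ and identifier $\mathrm{id}_x\in\{1,\dots,n^c\}$. The set $U$ of all possible packets has size at most $N:=n^{c+2}$. An input is a set $X\subseteq U$. Every packet starts at its source at time $0$ and is removed when it reaches its destination. In each step a node may send one packet over each incident edge.

The forwarding rules are fixed in advance from $G$. They are \textbf{local} and \textbf{stateless} if the action of each node depends only on the time and on the packets currently at that node. Nodes remember nothing, and packets are never altered or copied.

\paragraph{Congestion and dilation.} We use the optimum only through the following notion.

\begin{definition}
A set $X\subseteq U$ is \textbf{$T$-feasible} if its packets have source--destination paths of at most $T$ edges each, with no edge on more than $T$ of these paths.
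\end{definition}

Every $X$ is $2\,\OPT(X)$-feasible: take the walks of an optimal schedule and erase their cycles. The same holds if $\OPT$ is defined as the least sum of congestion and dilation, as in \cite[Section~2]{HPRSZ}. Every $X$ is also $N$-feasible.

\section{Technical Contribution}

We let each packet draw its path and its delay together, and we derandomize this joint choice in one step. There is then no hidden good choice among candidate paths, and hence no noise to tolerate.

\subsection{Proof Overview: Deterministic Scheduling}

In a \emph{trial}, each packet follows a timetable of (edge, time) slots. If more than $l=\Theta(\log n)$ packets compete for a slot, they all stop and later return home.

\paragraph{Idea: failure leaves a small hitting set.} When a set $X$ takes part in a trial, at most $|X|/l$ slots account for all failures. On the other hand, the timetables are independent and each slot has expected load at most $1$. By the AM--GM inequality, $2k/l$ given slots meet $k$ given timetables with probability at most $(2/l)^k$. This is small enough for a union bound over the slots and, after $O(\log n)$ trials, over the packet sets.

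\subsection{Proof Overview: Path Selection}

By the minimax theorem, it suffices to route well against one weighting of the edges, provided that the bound on the load does not depend on the demand. A packet climbs through random landmarks of its source at scales $2,4,8,\dots$ and descends through landmarks of its destination. It turns around at the scale of the lightest $h$-edge path between the two.

\paragraph{Idea: charge each scale to a prefix of the optimal path.} Nearby nodes have the same landmark probabilities up to a constant \emph{factor}. If a packet uses scale $2^i$, then its optimal path has a prefix of weight at least $2^{i-1}$ whose edges all start near the source. The load that the packet creates at this scale can be charged to these edges in proportion to their weights. Each edge lies on at most $C$ optimal paths, so the total charge is bounded independently of the demand.

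\section{Related Work}

\paragraph{Local packet scheduling.} Random initial delays with phases of logarithmic length are due to Leighton, Maggs and Rao~\cite{LMR}. Fixing a random schedule that works for every set of participants goes back at least to Koml\'os and Greenberg~\cite{KG}, who treated a single shared channel.

\paragraph{Oblivious path selection.} R\"acke~\cite{Rac} obtained the optimal congestion ratio $O(\log n)$ by playing a demand-independent load bound against edge weights; see also~\cite{AF}. We use the same game. Ghaffari, Haeupler and Zuzic~\cite{GHZ} were the first to control length and congestion together in general graphs, and Theorem~\ref{thm:paths} with larger polylogarithms is theirs. Filtser and Zuzic~\cite{FZ} improved their bounds through better partial tree embeddings. Electrical flows give optimal congestion without trees~\cite{GHRS}, but that result does not bound path lengths.

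\paragraph{Landmarks.} Our edge lengths, which add a scaled weight to a scaled hop count, are the mixture metrics of Haeupler, Hershkowitz and Zuzic~\cite{HHZ}. Joining consecutive scales by the product of two distributions over centers comes from $\ell_1$-oblivious routing~\cite{RGHZL,Fox}; see also~\cite{KPR}. The landmark distribution is the exponential mechanism of McSherry and Talwar~\cite{MT}, a relative of exponential random shifts~\cite{MPX}, and Lemma~\ref{lem:landmark} records its two standard properties. The step that we have not seen elsewhere is the charging argument of Lemma~\ref{lem:charge}.

\paragraph{A comparison with \cite{HPRSZ}.} We know of no earlier proof of Theorem~\ref{thm:main} besides theirs, and we keep several of its devices. These are the rule that an overloaded edge sends nothing, the return of failed packets by running time backwards, and the outer loops of repetition, halving and doubling. The aim of a failure probability exponentially small in the number of packets also comes from \cite{ZHR,HPRSZ}, and our hitting sets are a coarser form of their bad patterns.

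We dispense with tree embeddings, semi-oblivious routing, noisy scheduling, the counting of bad patterns, and the reduction to $\{0,1\}$-demands. The noisy and greedy-enabled schedulers of \cite{HPRSZ} are separate results, which we do not reprove.

\section{Deterministic Local Scheduling}\label{sec:sched}

\subsection{Formal Result}

Fix an integer $L$ with $8\le L\le n^{O(1)}$ and a set $U'\subseteq U$. Suppose that each $x\in U'$ has a random $s_x$--$t_x$ path $R_x$ with at most $L$ edges. Call a set $Y\subseteq U'$ \textbf{light} if $\sum_{y\in Y}\Pr[e\in R_y]\le L$ for every edge $e$. Subsets of light sets are light.

\begin{lemma}\label{lem:sched}
There is a deterministic, local and stateless procedure of fixed duration $O(L\log^3 n)$ with the following property. If it starts with any set $X\subseteq U$ of packets at their sources, it ends with each packet delivered or at its source. If $X$ is light, all packets are delivered.
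\end{lemma}

A \textbf{slot} is a pair $(e,\tau)\in E\times\{1,\dots,2L\}$, so there are $M:=2mL\ge16$ slots. Put
\[
l:=2\lceil\log M\rceil\ge8,\qquad r:=\lceil2\log N\rceil+1 .
\]
A \textbf{plan} $\sigma$ gives each $x\in U'$ an $s_x$--$t_x$ path $e_1,e_2,\dots$ with at most $L$ edges, and a delay $\delta\in\{0,\dots,L-1\}$. The \textbf{timetable} $\sigma(x)$ is the set of slots $(e_i,\delta+i)$. Packets outside $U'$ have empty timetables. A set $F$ of slots \textbf{hits} $Y$ under $\sigma$ if it meets $\sigma(y)$ for every $y\in Y$.

\subsection{Weak Scheduling With Return}

The \textbf{trial} of a plan $\sigma$ consists of forward phases $\tau=1,\dots,2L$, followed by backward phases $\tau=2L,\dots,1$. Each phase lasts $l$ steps. In every step of a phase $\tau$, each node $v$ applies the following local and stateless rule to each incident edge $e$.
\begin{quote}
Let $Q$ be the set of packets $x$ at $v$ with $(e,\tau)\in\sigma(x)$ whose path leaves $v$ by $e$ (in a forward phase) or enters $v$ by $e$ (in a backward phase). If $1\le|Q|\le l$, send the lexicographically first member of $Q$ over $e$. Otherwise send nothing.
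\end{quote}

\begin{lemma}\label{lem:trial}
Suppose that a trial starts with a set $X$ of packets at their sources. Then every undelivered packet ends at its source. If $X\subseteq U'$, some set of at most $|X|/l$ slots hits the set of undelivered packets.
\end{lemma}

\begin{proof}
No packet joins a set $Q$ during a phase. Indeed, a packet that has just moved has only one slot with the current $\tau$, and it is now at the wrong end of that edge. So a phase moves all of $Q$ if initially $|Q|\le l$, and none of $Q$ otherwise. In the second case we say that the members of $Q$ are \emph{blocked} at $(e,\tau)$.

In the forward phases, a packet of $U'$ follows its timetable until it is delivered or blocked. A blocked packet has missed the only slot by which its path leaves the current node. It therefore belongs to no later forward set $Q$. Let $F$ be the set of slots at which packets are blocked in forward phases. Each slot of $F$ blocks more than $l$ packets, and no packet is counted twice, so $|F|\le|X|/l$. If $X\subseteq U'$, then $F$ hits the undelivered packets.

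Now consider the set $Q$ of $v$ and $e$ in backward phase $\tau$. All its members crossed $e$ into $v$ during the $l$ steps of forward phase $\tau$. Hence $|Q|\le l$, and nothing is blocked. A packet that stopped after $i$ edges thus recrosses them in backward phases $\delta+i,\dots,\delta+1$.
\end{proof}

\subsection{Plans Without Small Hitting Sets}

\begin{lemma}\label{lem:plans}
There are plans $\sigma_1,\dots,\sigma_r$ such that every nonempty light set $Y$ has an index $j$ for which no set of at most $2|Y|/l$ slots hits $Y$ under $\sigma_j$.
\end{lemma}

\begin{proof}
Draw a plan $\sigma$ by giving each $x\in U'$ a copy of $R_x$ and a uniform delay, all independently. Fix a light set $Y$ of size $k\ge1$. For a given path through $e$, at most one delay puts $(e,\tau)$ in the timetable. Hence every slot satisfies
\[
\sum_{y\in Y}\Pr[(e,\tau)\in\sigma(y)]\le\frac1L\sum_{y\in Y}\Pr[e\in R_y]\le1 .
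\]
For a fixed set $F$ of at most $2k/l$ slots, independence and the AM--GM inequality now give
\[
\Pr[F\text{ hits }Y]=\prod_{y\in Y}\Pr[F\cap\sigma(y)\ne\emptyset]\le\Big(\frac{|F|}{k}\Big)^k\le4^{-k}.
\]
There are at most $M^{2k/l}\le2^k$ nonempty such sets, so the probability that one of them hits $Y$ is at most $2^{-k}$. The probability that this happens under each of $r$ independent plans is at most $2^{-rk}$. Summing over $Y$, the plans fail with probability at most $\sum_{k\ge1}N^k2^{-rk}\le1/N<1$.
\end{proof}

\subsection{Scheduling Algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:sched}]
Fix the plans of Lemma~\ref{lem:plans}. A \emph{sweep} runs their $r$ trials in order, and the procedure runs $r$ sweeps. This takes $r^2\cdot4Ll=O(L\log^3 n)$ steps. By Lemma~\ref{lem:trial}, the undelivered packets are at their sources after every trial.

Suppose that a sweep starts with a light set $Z$ and leaves a nonempty set $Y\subseteq Z$ undelivered. By Lemma~\ref{lem:trial}, under each $\sigma_j$ some set of at most $|Z|/l$ slots hits $Y$. Since $Y$ is light, Lemma~\ref{lem:plans} forces $|Z|/l>2|Y|/l$. So every sweep at least halves a light set. As $|X|\le N<2^r$, nothing remains of a light set $X$ after $r$ sweeps.
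\end{proof}

\section{Local Routing through Random Landmarks}\label{sec:routing}

We prove Theorem~\ref{thm:paths} and then deduce Theorem~\ref{thm:main}. Fix $h$ and put $K:=\lfloor\log(2m)\rfloor+1=O(\log n)$. A \textbf{weighting} is a function $w:E\to\{1,2,\dots\}$ of total weight at most $2m$. Until the proof of Theorem~\ref{thm:paths}, we also fix a weighting $w$.

\subsection{Landmarks}

For $1\le i\le K$, let $d_i$ be the shortest-path metric for the edge lengths
\[
\lambda_i(e):=\frac{w(e)}{2^i}+\frac1h ,
\]
and fix a $d_i$-shortest path $\pi_i(a,b)$ for all nodes $a,b$. Note that $d_1\ge d_2\ge\cdots\ge d_K$. A \textbf{level-$i$ landmark} of a node $v$ is a random node with distribution
\[
p_{i,v}(a):=\frac{2^{-d_i(v,a)}}{Z_{i,v}},\qquad Z_{i,v}:=\sum_{a\in V}2^{-d_i(v,a)}\ge1 .
\]
The level-$0$ landmark of $v$ is $v$ itself, and $p_{0,v}$ denotes this point mass.

\begin{lemma}\label{lem:landmark}
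Let $1\le i\le K$. (a) If $d_i(u,v)\le2$, then $p_{i,u}\le16\,p_{i,v}$ pointwise. (b) For every $v$ we have $\E_{a\sim p_{i,v}}[d_i(v,a)]\le\log n$.
\end{lemma}

\begin{proof}
(a) By the triangle inequality, replacing $v$ by $u$ changes the numerator and the denominator by a factor of at most $4$ each. (b) We have $\E[2^{d_i(v,a)}]=|V|/Z_{i,v}\le n$. Apply Jensen's inequality.
\end{proof}

For $1\le i\le K$, draw $a\sim p_{i-1,v}$ and $b\sim p_{i,v}$ independently, and define
\[
q_i(v,e):=\Pr[e\in\pi_i(a,b)] .
\]
Either $i=1$ and $a=v$, or $d_i(a,v)\le d_{i-1}(a,v)$. So Lemma~\ref{lem:landmark}(b) gives
\begin{equation}\label{eq:cost}
\sum_{e\in E}\lambda_i(e)\,q_i(v,e)=\E[d_i(a,b)]\le\E[d_i(a,v)]+\E[d_i(v,b)]\le2\log n .
\end{equation}
For an edge $f$ with endpoints $u$ and $v$, define the \textbf{charge}
\[
g_i(f,e):=\frac{w(f)}{2^i}\big(q_i(u,e)+q_i(v,e)\big).
\]

\begin{lemma}\label{lem:charge}
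Let $1\le i\le K$, and let $z$ be an endpoint of a path $P$ that has at most $h$ edges and weight $w(P)\ge2^{i-1}$. Then $q_i(z,e)\le2^9\sum_{f\in P}g_i(f,e)$ for every edge $e$.
\end{lemma}

\begin{proof}
Traverse $P$ from $z$, and let $P'$ be its shortest prefix of weight at least $2^{i-1}$. For $f\in P'$, let $u_f$ be the endpoint of $f$ that is reached first. We claim that $q_i(z,e)\le2^8q_i(u_f,e)$.

If $i=1$, then $P'$ is a single edge and $u_f=z$. If $i\ge2$, the part of $P$ from $z$ to $u_f$ has weight less than $2^{i-1}$ and at most $h$ edges, so $d_i(z,u_f)\le d_{i-1}(z,u_f)\le2$. The claim then follows from Lemma~\ref{lem:landmark}(a) at levels $i-1$ and $i$.

Multiplying the claim by $w(f)/2^i$ and summing over $f\in P'$ gives $\frac12q_i(z,e)\le2^8\sum_{f\in P'}g_i(f,e)$.
\end{proof}

\subsection{Path Selection}

Let $s\ne t$ be at distance at most $h$ in $G$. Among the $s$--$t$ paths with at most $h$ edges, let $P^*$ have the least weight, and define $j$ by $2^{j-1}\le w(P^*)<2^j$. Then $1\le j\le K$ and $d_j(s,t)\le2$. Draw independent landmarks $a_i\sim p_{i,s}$ for $0\le i\le j$ and $b_i\sim p_{i,t}$ for $0\le i<j$, and set $b_j:=a_j$. The walk $W^w_{st}$ visits
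\[
s=a_0,\ a_1,\ \dots,\ a_j=b_j,\ \dots,\ b_1,\ b_0=t .
\]
It follows $\pi_i(a_{i-1},a_i)$ on the way up and the reverse of $\pi_i(b_{i-1},b_i)$ on the way down.

Let $\mu^w_{st}(e)$ be the expected number of times that this walk crosses $e$. Every pair of consecutive landmarks has the law used to define $q_i(s,\cdot)$ or $q_i(t,\cdot)$, except for $(b_{j-1},b_j)$. There $p_{j,t}$ is replaced by $p_{j,s}$, which is at most $16\,p_{j,t}$ by Lemma~\ref{lem:landmark}(a). Therefore
\begin{equation}\label{eq:walk}
\mu^w_{st}(e)\le\sum_{i=1}^{j}\big(q_i(s,e)+16\,q_i(t,e)\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:paths}]
\emph{Length.} Since $\lambda_i\ge1/h$, inequality \eqref{eq:cost} gives $\sum_eq_i(v,e)\le2h\log n$. By \eqref{eq:walk}, the expected length of $W^w_{st}$ is at most $34Kh\log n$.

\emph{Load.} Let $D$ be as in the theorem, and let $P$ be the path that joins a pair $(s,t)\in D$. Then $w(P)\ge w(P^*)\ge2^{j-1}$, so Lemma~\ref{lem:charge} applies to $P$, at both ends, for every $i\le j$. Substitute it into \eqref{eq:walk} and sum over $D$. Each edge $f$ lies on at most $C$ of the paths, so
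\begin{equation}\label{eq:load}
\sum_{(s,t)\in D}\mu^w_{st}(e)\le17\cdot2^9\,C\,B_w(e),\qquad\text{where}\quad B_w(e):=\sum_{i=1}^K\sum_{f\in E}g_i(f,e).
\end{equation}
The vector $B_w$ does not depend on $D$. Since $\lambda_i(e)\ge w(e)/2^i$, inequality \eqref{eq:cost} gives $\sum_ew(e)g_i(f,e)\le4w(f)\log n$. Summing over $i$ and $f$,
\[
\sum_{e\in E}w(e)B_w(e)\le8Km\log n .
\]

\emph{Choice of weights.} For any probability distribution $y$ on $E$, the function $w(e):=1+\lfloor my(e)\rfloor$ is a weighting with $w\ge my$. It therefore satisfies $\sum_ey(e)B_w(e)\le8K\log n$. There are finitely many weightings. The minimax theorem, applied to the matrix $(B_w(e))_{w,e}$, yields a distribution $\nu$ on weightings with
\begin{equation}\label{eq:minimax}
\E_{w\sim\nu}[B_w(e)]\le8K\log n\qquad\text{for every edge }e .
\end{equation}

\emph{The paths.} Draw $w\sim\nu$ and then $W^w_{st}$. By Markov's inequality, the walk has at most $68Kh\log n$ edges with probability at least $1/2$. Condition on this event, erase cycles, and call the resulting path $R_{st}$. Then $\Pr[e\in R_{st}]\le2\,\E_{w\sim\nu}[\mu^w_{st}(e)]$. By \eqref{eq:load} and \eqref{eq:minimax}, the theorem holds with $\alpha:=2^{18}K\lceil\log n\rceil$.
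\end{proof}

\subsection{The Routing Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The table $A_G$ runs stages $T=1,2,4,\dots,2^{\lceil\log N\rceil}$. Stage $T$ is the procedure of Lemma~\ref{lem:sched} with $L=\alpha T$. Its set $U'$ consists of the packets whose endpoints are at distance at most $T$, and its paths $R_x:=R_{s_xt_x}$ come from Theorem~\ref{thm:paths} with $h=T$. All durations are fixed in advance, so the time determines the current stage, trial and phase. Hence $A_G$ is deterministic, local and stateless.

Given a nonempty input $X$, let $T^*$ be the least power of two for which $X$ is $T^*$-feasible. By Section~\ref{sec:prelim}, $T^*$ is one of the stages and $T^*\le4\,\OPT(X)$. The earlier stages leave all undelivered packets at their sources. In stage $T^*$ these packets form a light set, by Theorem~\ref{thm:paths} with $C=T^*$, so they are all delivered. Stage $T$ lasts $O(\alpha T\log^3 n)=O(T\log^5 n)$ steps. Summing over the stages up to $T^*$ gives completion time $O(\log^5 n)\cdot\OPT(X)$.
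\end{proof}

\appendix
\section{Constructing the Table}\label{app}

This appendix is not needed for Theorems~\ref{thm:main} and~\ref{thm:paths}.

\begin{proposition}
Given $G$ as in Theorem~\ref{thm:main}, a randomized algorithm with polynomial expected running time outputs a table that, with probability $1-O(1/n)$, satisfies the theorem for all inputs simultaneously.
\end{proposition}

\begin{proof}
In the definition of $p_{i,v}$, replace $d_i$ by $\lceil d_i\rceil$. This is again a metric, it is at least $d_i$, and it is at most $2$ whenever $d_i$ is. So Lemma~\ref{lem:landmark} holds as stated. All landmark probabilities are now rationals of polynomial length, and $B_w$ can be computed from $w$ in polynomial time.

We use the multiplicative weights form of the minimax theorem~\cite{FS}. Suppose that a matrix has $m$ columns and entries in $[0,\rho]$, where $\rho\ge1$. Suppose also that an oracle answers every distribution on the columns with a row of expected value at most $\theta$. Then $O(\rho^2\log(2m))$ oracle calls produce rows whose average is at most $\theta+1$ in every column.

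Here $0\le B_w(e)\le4m$, and the oracle is $y\mapsto1+\lfloor my\rfloor$. In polynomial time we thus obtain \eqref{eq:minimax} with $9$ in place of $8$, for which the same $\alpha$ suffices. Each $R_{st}$ can be sampled by rejection, with at most two attempts in expectation. Each of the $O(\log n)$ stages needs at most $rN$ paths and delays. By the proof of Lemma~\ref{lem:plans}, the plans of a stage fail with probability at most $1/N$.
\end{proof}

\end{document}
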